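\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Difference of Squares: Simpler Convergence Analysis\\ of the Sketched Ridge Regularization Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang and Pilanci that the iterative Hessian sketch, with one preconditioner and one step size, converges at a uniform linear rate on an interval of ridge parameters. The proof consists of one chain of matrix inequalities and one difference of squares. It needs no spectral analysis of the iteration matrix, no case distinction and no min-max problem. It yields the same rate at every iteration under the same hypothesis, including the refinement by the smallest singular value. The step size in the original statement contains a misprint that can cause divergence. We prove the theorem with the step size that the original proof derives.
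\end{abstract}

\section{Introduction}

Given data $A\in\R^{n\times d}$, labels $b\in\R^n$ and a parameter $\lambda>0$, ridge regression asks for the solution $x^*$ of
\begin{equation}\label{eq:ridge}
\min_{x\in\R^d}\ \frac12\|Ax-b\|_2^2+\frac{\lambda}{2}\|x\|_2^2 .
\end{equation}
Equivalently, $H_\lambda x^*=A^Tb$, where $H_\lambda=A^TA+\lambda I$. Tuning the model requires $x^*$ for many values of $\lambda$ in an interval $[\lmin,\lmax]\subset(0,\infty)$.

The iterative Hessian sketch (IHS) of Pilanci and Wainwright \cite{PW} is gradient descent preconditioned by a sketched Hessian \cite{WLMKS}. Wang and Pilanci \cite{WP} observed that if the preconditioner is frozen at one parameter $\lambda_0$, then the iterates are polynomials in $\lambda$, whose coefficients can be computed in advance. They call the method IHS with binomial decomposition (IHS-BIN). Their main result \cite[Theorem 5]{WP} states that a single embedding event for the sketch gives a uniform rate of convergence on $[\lmin,\lmax]$.

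This paper proves that result in two steps. First, the true Hessian lies between two multiples of the frozen preconditioner, as one sees by comparing coefficients. Second, the slack in the desired contraction is a sum of two nonnegative terms, one from each side of that comparison. Table~\ref{tab:comp} lists what this removes, both from the original proof and from the shorter one obtained by combining our first step with the textbook analysis of Richardson's iteration.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
Ingredient & Proof in \cite{WP} & Richardson analysis & This paper\\\hline
Case split $\lambda\le\lambda_0$, $\lambda\ge\lambda_0$ & yes & no & no\\\hline
Min-max over $\alpha,\lambda_0,\lambda$ & yes & no & no\\\hline
Symmetrizing the iteration matrix & yes & yes & no\\\hline
Spectral theorem for that matrix & yes & yes & no\\\hline
\end{tabular}
\caption{Ingredients of three proofs of Theorem~\ref{thm:main}. Here $\alpha$ is the step size.}
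\label{tab:comp}
\end{table}

One correction to the statement is unavoidable. The closed form of the step size in \cite{WP} has an inverted factor, and read literally the theorem is false (Remark~\ref{rem:step}). We use the step size obtained in the proof in \cite{WP}, just before it is rewritten in closed form. The hypothesis, the error measure and the rate are unchanged.

Section~\ref{sec:review} discusses earlier arguments. Section~\ref{sec:gd} presents the main calculation for one step of gradient descent. Section~\ref{sec:ihs} defines IHS-BIN, states the theorem and proves it. Section~\ref{sec:ext} treats under-determined and matrix-valued problems. For symmetric matrices, $X\preceq Y$ means that $y^TXy\le y^TYy$ for all $y$. We write $\|y\|_X^2=y^TXy$ when $X\succeq0$.

\section{Review of earlier arguments}\label{sec:review}

This section is for attribution and comparison. None of the results in it is used in our proof.

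\subsection{Spectral analysis}

The textbook analysis of gradient descent on a quadratic, or Richardson's iteration, brings the iteration matrix to symmetric form, locates its eigenvalues, and bounds its norm by the spectral theorem; see \cite{Hackbusch}. For IHS with a single parameter, $\lmin=\lmax$, the resulting rate is \cite[Theorem 1]{LP} of Lacotte and Pilanci.

Wang and Pilanci \cite[Section 4.3]{WP} extend this analysis to an interval. They pass to singular vector coordinates for two augmented data matrices and bound the extreme eigenvalues separately for $\lambda\ge\lambda_0$ and $\lambda\le\lambda_0$. They then find the worst $\lambda$, optimize the parameters, and relax the result to remove the smallest singular value of $A$. We replace this tracking of eigenvalues by a direct comparison of $H_\lambda$ with $H_{\lambda_0}$. Such comparisons are standard when a system is preconditioned with a different regularization parameter, a device used for example in \cite{SHGMD}.

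\subsection{Energy identities}

The inequality in Lemma~\ref{lem:gd} is classical. In Samarskii's theory of two-level difference schemes, it is the sufficiency part of the criterion for $\rho$-stability; see \cite{Samarskii} and the account in \cite{CV}. That theory also proves stability through energy identities that pair the sum and the difference of consecutive iterates. Our identity \eqref{eq:identity} is a weighted identity of this kind, and the idea belongs to that tradition. Our contribution is to arrange it so that it gives the required rate in the required norm at once, and to reduce the theorem of \cite{WP} to it.

\subsection{Performance estimation}

De Klerk, Glineur and Taylor \cite{dKGT} and Taylor, Hendrickx and Glineur \cite[Theorem 3.3]{THG} prove the same rate for gradient descent without eigenvalues, for all smooth strongly convex functions. They also write the slack as a sum of nonnegative terms. Their proofs combine several interpolation inequalities, with multipliers obtained from a semidefinite program. For a quadratic, each of the two bounds on the Hessian needs to be applied to just one vector.

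\section{Gradient descent as a difference of squares}\label{sec:gd}

Let $e$ and $e^+$ be the errors before and after a gradient step on a quadratic with Hessian $H$ and preconditioner $B$. We want to show that $\|e^+\|_H\le q\|e\|_H$. Since
\begin{equation}\label{eq:squares}
q^2\|e\|_H^2-\|e^+\|_H^2=(qe+e^+)^TH(qe-e^+),
\end{equation}
it is natural to rewrite the step in terms of the two vectors $qe\pm e^+$.

\begin{lemma}\label{lem:gd}
Let $H$ and $B$ be symmetric positive definite, with $\mu B\preceq H\preceq LB$ and $0<\mu<L$. If $e^+=e-\frac{2}{L+\mu}B^{-1}He$, then $\|e^+\|_H\le q\|e\|_H$, where $q=\frac{L-\mu}{L+\mu}$.
\end{lemma}

\begin{proof}
Put $X=H-\mu B\succeq0$ and $Y=LB-H\succeq0$, and let $v=qe+e^+$ and $w=qe-e^+$. The update says that $Xv=Yw$, because
\[
Xv-Yw=q(X-Y)e+(X+Y)e^+=q\big(2He-(L+\mu)B(e-e^+)\big)=0.
\]
Since $(L-\mu)H=LX+\mu Y$, it follows that
\begin{equation}\label{eq:identity}
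(L-\mu)\,v^THw=L\,w^TXv+\mu\,v^TYw=L\,w^TYw+\mu\,v^TXv\ge0 .
\end{equation}
By \eqref{eq:squares}, this is the claim.
\end{proof}

\section{IHS with binomial decomposition}\label{sec:ihs}

Fix a sketching matrix $S\in\R^{m\times n}$, a parameter $\lambda_0>0$ and a step size $\alpha>0$. Let
\[
H_S=A^TS^TSA+\lambda_0I .
\]
IHS-BIN \cite[Section 4]{WP} starts from $u_{0,0}=H_S^{-1}A^Tb$ and computes
\begin{equation}\label{eq:basis}
u_{i+1,j}=(I-\alpha H_S^{-1}A^TA)\,u_{i,j}-H_S^{-1}u_{i,j-1},\qquad 0\le j\le i+1,
\end{equation}
with the convention $u_{i,-1}=u_{i,i+1}=0$. These vectors do not depend on $\lambda$. The $k$-th iterate at the parameter $\lambda$ is
\[
x_k=\alpha\sum_{j=0}^{k-1}(\alpha\lambda)^j\sum_{i=j}^{k-1}u_{i,j},\qquad x_0=0 .
\]
The next statement is \cite[Proposition 1]{WP}. We include its verification to keep the paper self-contained.

\begin{proposition}\label{prop:update}
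The iterates satisfy $x_{k+1}-x^*=(I-\alpha H_S^{-1}H_\lambda)(x_k-x^*)$.
\end{proposition}

\begin{proof}
Let $M=I-\alpha H_S^{-1}H_\lambda$ and $p_i=\sum_{j=0}^i(\alpha\lambda)^ju_{i,j}$. Multiplying \eqref{eq:basis} by $(\alpha\lambda)^j$ and summing over $j$ gives $p_{i+1}=Mp_i$. As $x_k=\alpha\sum_{i<k}p_i$, we get $x_{k+1}=Mx_k+\alpha p_0$. Finally, $\alpha p_0=\alpha H_S^{-1}H_\lambda x^*=x^*-Mx^*$.
\end{proof}

\subsection{Convergence analysis}

We keep the setting of \cite{WP}. Let
\[
\bar A=\begin{bmatrix}A\\ \sqrt{\lambda_0}\,I\end{bmatrix},\qquad
\bar S=\begin{bmatrix}S&0\\0&I\end{bmatrix},\qquad
C_S=\bar U^T\bar S^T\bar S\bar U,
\]
where the $d$ columns of $\bar U$ are an orthonormal basis of the range of $\bar A$, such as its left singular vectors. For $\rho_1>\rho_2>0$, let $\mathcal E_S$ be the event that all eigenvalues of $C_S$ lie in $[\rho_2,\rho_1]$, that is,
\[
\mathcal E_S=\{\rho_2I\preceq C_S\preceq\rho_1I\}.
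\]
The error of the $k$-th iterate is
\[
\delta_k=\tfrac12\|A(x_k-x^*)\|_2^2+\tfrac\lambda2\|x_k-x^*\|_2^2=\tfrac12\|x_k-x^*\|_{H_\lambda}^2 .
\]

\begin{theorem}[Wang and Pilanci, with the step size corrected]\label{thm:main}
Choose any $\lambda_0\in[\lmin,\lmax]$, and set
\begin{equation}\label{eq:param}
\tilde\kappa=\frac{\rho_1\lmax}{\rho_2\lmin},\qquad
\alpha=\frac{2\lambda_0}{\lmin/\rho_1+\lmax/\rho_2}.
\end{equation}
On the event $\mathcal E_S$, for all $\lambda\in[\lmin,\lmax]$ and all $k\ge0$, the iterates of IHS-BIN satisfy
\[
\delta_{k+1}\le\left(\frac{\tilde\kappa-1}{\tilde\kappa+1}\right)^2\delta_k .
\]
In particular, this holds for $\lambda_0=\sqrt{\lmin\lmax}$, where $\alpha=2\sqrt{\rho_1\rho_2}\big/\big(\sqrt{\tilde\kappa}+\sqrt{\tilde\kappa^{-1}}\big)$.
\end{theorem}

\begin{remark}\label{rem:shift}
Suppose that $A^TA\succeq sI$ for some $s\ge0$. Then the same conclusion holds with \eqref{eq:param} replaced by
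\[
\tilde\kappa=\frac{\rho_1(\lmax+s)}{\rho_2(\lmin+s)},\qquad
\alpha=\frac{2(\lambda_0+s)}{(\lmin+s)/\rho_1+(\lmax+s)/\rho_2}.
\]
The refined rate of \cite[Remark 1]{WP} is the case $\lambda_0=\sqrt{(\lmin+s)(\lmax+s)}-s$ and $s=\sigma_d^2$, where $\sigma_d$ is the smallest singular value of $A$.
\end{remark}

\begin{remark}\label{rem:step}
The formula for $\alpha$ in \eqref{eq:param} appears at the end of \cite[Section 4.3]{WP}. It is then simplified to a closed form with $\sqrt{\rho_1^{-1}\rho_2^{-1}}$ in place of $\sqrt{\rho_1\rho_2}$, and this inverted factor appears in both Theorem 5 and Remark 1 of \cite{WP}. The two forms agree when $\rho_1\rho_2=1$, but in general the printed one can fail. Take
\[
A=b=\begin{bmatrix}1\\1\end{bmatrix},\qquad S=\begin{bmatrix}1&-1\end{bmatrix},\qquad
[\lmin,\lmax]=[\tfrac12,2],\qquad \lambda_0=1 .
\]
Then $H_S=1$ and $C_S=\frac13$, so $\mathcal E_S$ holds with $\rho_2=\frac13$ and $\rho_1=\frac43$, and $\tilde\kappa=16$. At $\lambda=2$ we have $H_\lambda=4$ and $x^*=\frac12\ne x_0$, and each step multiplies $x_k-x^*$ by $1-4\alpha$. The printed value $\alpha=\frac{12}{17}$ gives the factor $-\frac{31}{17}$, so the iterates diverge. The value $\alpha=\frac{16}{51}$ from \eqref{eq:param} gives $-\frac{13}{51}$.
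\end{remark}

Since $\frac{\tilde\kappa-1}{\tilde\kappa+1}\le\exp(-2/\tilde\kappa)$, the theorem gives $\delta_k\le\epsilon\,\delta_0$ on the whole interval once $k\ge\frac{\tilde\kappa}{4}\log\frac1\epsilon$. The iteration count in \cite{WP} is therefore unaffected by the correction. As in \cite{WP}, the theorem is conditional on $\mathcal E_S$. For the probability of this event under standard sketches, see \cite{LP}.

\subsection{Proof of Theorem~\ref{thm:main}}

Given $y\in\R^d$, write $\bar Ay=\bar Uz$. Then $z^Tz=y^TH_{\lambda_0}y$ and $z^TC_Sz=\|\bar S\bar Ay\|_2^2=y^TH_Sy$. Thus $\mathcal E_S$ gives $\rho_2H_{\lambda_0}\preceq H_S\preceq\rho_1H_{\lambda_0}$, which proves the two outer inequalities in
\begin{equation}\label{eq:chain}
\underbrace{\frac{\lmin}{\rho_1\lambda_0}}_{\mu}H_S
\ \preceq\ \frac{\lmin}{\lambda_0}H_{\lambda_0}
\ \preceq\ H_\lambda
\ \preceq\ \frac{\lmax}{\lambda_0}H_{\lambda_0}
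\ \preceq\ \underbrace{\frac{\lmax}{\rho_2\lambda_0}}_{L}H_S .
\end{equation}
The two inner inequalities hold term by term: the coefficients of $A^TA$ are $\lmin/\lambda_0\le1\le\lmax/\lambda_0$, and those of $I$ are $\lmin\le\lambda\le\lmax$.

We have $L/\mu=\tilde\kappa>1$ and $2/(L+\mu)=\alpha$. By Proposition~\ref{prop:update}, Lemma~\ref{lem:gd} applies with $H=H_\lambda$, $B=H_S$, $e=x_k-x^*$ and $e^+=x_{k+1}-x^*$. It gives $\delta_{k+1}\le q^2\delta_k$ with $q=(\tilde\kappa-1)/(\tilde\kappa+1)$, as claimed. If $\lambda_0=\sqrt{\lmin\lmax}$, then $L\mu=1/(\rho_1\rho_2)$, and the closed form of $\alpha$ follows from $L+\mu=\sqrt{L\mu}\,\big(\sqrt{\tilde\kappa}+\sqrt{\tilde\kappa^{-1}}\big)$.

For Remark~\ref{rem:shift}, write $H_t=(A^TA-sI)+(t+s)I$ for $t=\lambda,\lambda_0$, and compare the coefficients of $A^TA-sI\succeq0$ and of $I$. This gives \eqref{eq:chain} with $s$ added to $\lmin$, $\lambda_0$ and $\lmax$ in the four scalar factors. The lemma then applies as before. \qed

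\section{Extensions}\label{sec:ext}

The proof assumes nothing about the shape or the rank of $A$, and the right-hand side $A^Tb$ cancels in Proposition~\ref{prop:update}. It therefore covers both variants of IHS-BIN in \cite[Section 5]{WP}. In the under-determined case, one applies it to the dual system $(AA^T+\lambda I)z=b$, with $H_S$, $\mathcal E_S$ and the error defined for $A^T$ in place of $A$. For matrix-valued labels, one applies it to each column and adds the resulting inequalities.

\section{Conclusion}

The convergence of IHS-BIN along the regularization path follows from the comparison \eqref{eq:chain} and the identity \eqref{eq:identity}. The comparison shows why the distortion $\rho_1/\rho_2$ of the sketch and the ratio $\lmax/\lmin$ of the interval multiply. The identity turns it into a contraction at every step. The argument also shows that the geometric mean plays no special role in this bound: every $\lambda_0$ in the interval gives the same guarantee with the step size \eqref{eq:param}.

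\end{document}
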